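# k-Critic Closure: A Tight Error Floor for Value-Based Imitation Learning with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based offline imitation learning assumes that a known class $\mathcal Q$ contains the action-value functions of many policies. We ask how many. Call an instance *$k$-closed* if $\mathcal Q$ contains $Q^\pi$ whenever $\pi$ is a state-wise mixture of policies that each read at most $k$ members of $\mathcal Q$.

Let $H=1/(1-\gamma)\ge2$, and suppose there are $A\ge\max\{A_0,k^5,H\}$ actions, where $A_0$ is an absolute constant. For every number of i.i.d. state-action samples from a possibly suboptimal expert, every learner with memoryless output loses
$$\Omega\big(\min\{H,\sqrt{H^3\ln A/k}\}\big)$$
on some $k$-closed instance. The state space grows with the sample size, but the class is a union of $O(kH+H^2\ln A)$ line segments and contains both the expert's and the optimal action-value functions. An algorithm matches this floor up to a constant factor. With two actions and fixed $\gamma\ge1/2$, the floor is instead $\Theta(1/k)$, and reaching it can take a number of samples linear in the dimension of the span of $\mathcal Q$.

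The question arises from the ILeNA algorithm, whose actor reads one critic at a time. We also give a one-state counterexample to its guarantee for non-convex classes.

---

An offline imitator can match the return of an expert without being able to represent the expert's policy. Moulin et al. (2025) showed this when a known class of critics contains $Q^\pi$ for all policies that their algorithm can produce. Viano et al. (2026) showed that containing only the expert's action-value function is not enough. These results leave open how much closure is needed.

The ILeNA paper (Anonymous, 2026) suggests a way to measure it. Its actor responds to a single critic in each round, and its output is the state-wise average of these responses. The paper assumes $Q^\pi\in\mathcal Q$ for all $\pi$, but uses this only for the output. Its argument would therefore need only the first level of the following hierarchy.

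**Definition 0.1.** A policy is a *$k$-critic policy* if there are $Q_1,\dots,Q_k\in\mathcal Q$ and an arbitrary map $\psi$ such that
$$\pi(\cdot|s)=\psi\big(Q_1(s,\cdot),\dots,Q_k(s,\cdot)\big)\quad\text{for all }s.$$
We write $\Pi_k(\mathcal Q)$ for the set of finite state-wise mixtures of such policies.

**Assumption 0.2.** *($k$-closure) $Q^\pi\in\mathcal Q$ for every $\pi\in\Pi_k(\mathcal Q)$.*

The case $k=1$ already includes closure under policy iteration, since greedy policies read one critic. All-policy realizability implies $k$-closure for every $k$.

> **Main Question**
>
> How accurately can an expert be imitated offline under $k$-closure, if the sample size may depend on the complexity of $\mathcal Q$ but not on the number of states?

**Our Contribution:** For $\gamma\ge1/2$ and $A\ge\max\{A_0,k^5,H\}$, the answer is
$$\Theta\Big(\min\Big\{H,\sqrt{H^3\ln A/k}\Big\}\Big)$$
(Theorems 4.2 and 4.3). The lower bound allows unlimited computation and any memoryless output policy, inside or outside $\Pi_k(\mathcal Q)$. To our knowledge, it is the first impossibility result for offline imitation with classes closed under the evaluation of their own greedy and softmax policies.

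For two actions and fixed $\gamma\ge1/2$, we find two thresholds (Theorem 4.6). Accuracy $\epsilon$ becomes possible at $k\asymp\epsilon^{-1}$. Covering numbers at polynomial scales control its cost only from $k\asymp\epsilon^{-2}$, up to a logarithmic factor.

Our lower bound conflicts with the argument of the ILeNA paper. Section 2.1 shows that its Theorem 4.4 is false and locates the error. The sample complexity it claims is attained by a different algorithm.

The main technical step constructs two distributions over tables that agree *exactly* on every $k+1$ rows, although their best columns differ in quality by the sampling error of $k$ rows.

## 1 Notation and Problem Setting

An MDP has a finite state space $\mathcal S$, actions $[A]$ with $A\ge2$, a transition kernel $P$, rewards in $[0,1]$, a discount $\gamma$ and an initial distribution $\rho_0$. We set $H=1/(1-\gamma)$. Policies are memoryless. We write $Q^\pi(s,a)$ and $V^\pi(s)$ for unnormalized values, $V^\pi=\mathbb E_{\rho_0}V^\pi(s)$, and $Q(s,\pi)=\sum_a\pi(a|s)Q(s,a)$. The optimal action-value function is $Q^*$.

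**Imitation Learning.** The learner receives $\gamma$, a class $\mathcal Q\subseteq[0,H]^{\mathcal S\times[A]}$, and $\tau$ i.i.d. pairs $(s_i,a_i)$ from the normalized discounted occupancy measure $\mu_E$ of an expert $\pi^E$. It may randomize, and it returns a policy $\bar\pi$. Its *gap* is $V^{\pi^E}-V^{\bar\pi}$. An *instance* is an MDP together with an expert.

**Notations.** $\mathcal N(\mathcal Q,\epsilon')$ is the sup-norm covering number with centers in $\mathcal Q$. The symbols $c$ and $A_0$, and the constants in $O(\cdot)$, are positive and absolute.

### 1.1 The Loss Functions

For a function $\phi$ on $[0,H]$, define
$$\mathcal L_\phi(\pi,Q)=\mathbb E_{(s,a)\sim\mu_E}\big[\phi(Q(s,a))-\phi(Q(s,\pi))\big].$$
We omit the subscript when $\phi$ is the identity. The performance-difference lemma (Kakade & Langford, 2002) states that
$$V^{\pi^E}-V^\pi=H\,\mathcal L(\pi,Q^\pi).\tag{1}$$

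## 2 Towards the Error Floor

We first show what goes wrong with responses to single critics. We then turn that failure into an obstruction for all learners.

### 2.1 One Critic Is Not Enough

For general classes, ILeNA sets $\pi_n(\cdot|s)$ to the Euclidean projection of $\eta Q_{n-1}(s,\cdot)$ onto the simplex, where $Q_{n-1}\in\mathcal Q$. It returns the state-wise average of the $\pi_n$.

**Proposition 2.1.** *There are two instances with one state, three actions and an optimal deterministic expert, and a union $\mathcal Q$ of two line segments containing every $Q^\pi$ of both, with the following property. For any sample size, number of rounds and $\eta>0$, ILeNA has gap at least $H/4$ with probability at least $1/2$ on one of them.*

*Proof.* Take rewards $r_1=(1,0,1)$ and $r_2=(0,1,1)$, and let
$$\mathcal Q=\{r_j+\gamma w:\ j\in\{1,2\},\ w\in[0,H]\}.$$
The expert plays action 3 in both instances, so the output has the same law in both. Every critic ties action 3 with another action, and the projection gives tied actions equal mass. Hence $\bar\pi(3)\le1/2$. The two gaps are $H\bar\pi(2)$ and $H\bar\pi(1)$, and their sum is at least $H/2$. □

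Ties are not the cause. If the third reward is lowered to $3/4$ and $\eta\ge4$, action 3 is never played and the gaps again sum to $H/2$.

The error is in Lemma B.10 of that paper. It uses the regret bound for randomized Hedge, which requires each loss vector to be fixed before the corresponding draw. But the loss of a bucket is computed from the actor's response to the critic drawn for that same bucket. The paper's linear result does not use this lemma.

### 2.2 From Indistinguishable Tables to a Lower Bound

A *table* is a matrix $x\in\{0,1\}^{m\times A}$. The entry $x_{ja}=1$ will mean that action $a$ is fatal under hypothesis $j$. Without knowledge of $j$, the smallest attainable risk is
$$F(x)=\min_{a\in[A]}\frac1m\sum_{j=1}^m x_{ja}.$$

**Definition 2.2.** Let $\nu_+,\nu_-$ be distributions over tables that are invariant under row permutations, and put $f_\pm=\mathbb E_{\nu_\pm}F$. They form a *$(k,\zeta,\Delta)$-hiding pair* if:

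1. their marginals on any $k+1$ rows are within total variation distance $\zeta/H$;
2. $f_++\Delta\le f_-\le1/H$;
3. $m\ge\max\{k+1,\ 600\ln A/\Delta^2\}$.

**Proposition 2.3.** *(Core Proposition) Let $\gamma\ge1/2$ and $\tau\ge1$. Given a $(k,\zeta,\Delta)$-hiding pair with $m$ rows, there are a class $\mathcal Q$ and a finite family of instances such that:*

*(a) Every instance is $k$-closed and has $Q^{\pi^E},Q^*\in\mathcal Q$.*

*(b) $\mathcal N(\mathcal Q,\epsilon')\le m\lceil H/\epsilon'\rceil$ for all positive $\epsilon'\ge2\zeta$, and $\dim\operatorname{span}\mathcal Q=O(m+A\tau)$. If $\zeta=0$, then $\mathcal Q$ is a union of $m$ line segments and $\dim\operatorname{span}\mathcal Q\le m+1$.*

*(c) Every learner with $\tau$ samples has gap greater than $H^2\Delta/216$ with probability at least $2/3$ on some instance.*

*Proof Sketch:* At each of many initial states, one action leads to a table drawn from $\nu_+$ and the others lead to a table drawn from $\nu_-$. The risk of a $k$-critic policy depends on the $k$ rows it reads and on the true row. It therefore does about equally well after either choice, and its action-value function need not record which action is the good one.

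The expert takes the good action and then a column that is best on average, which reveals nothing about the true row. At an unseen initial state the learner must guess. After a wrong guess it cannot improve much on risk $f_-$, because it does not know the true row. The full proof is in Appendix B.1.

## 3 Algorithm

For the upper bounds we adapt the one-pass reward hedging of Joshi et al. (2025). The actor responds to the critic's mixed strategy, and each sample is used once. Our task is to choose responses whose values are controlled by $k$-closure.

**Algorithm 1.**

**Input:** the data; a finite set $\mathcal C\subseteq[0,H]^{\mathcal S\times[A]}$; a concave 1-Lipschitz function $\phi$; a response $p\mapsto\pi_p$ from distributions on $\mathcal C$ to policies.

1. Let $p_1$ be uniform on $\mathcal C$, and set $\lambda=H^{-1}\sqrt{2\ln|\mathcal C|/\tau}$.
2. For $i=1,\dots,\tau$, set
$$g_i(Q)=\phi(Q(s_i,a_i))-\phi(Q(s_i,\pi_{p_i})),\qquad p_{i+1}(Q)\propto p_i(Q)e^{\lambda g_i(Q)}.$$

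**Result:** the state-wise mixture $\bar\pi=\frac1\tau\sum_i\pi_{p_i}$.

We say that the response has *error $\alpha$* if, for all $p$, $s$ and $a$,
$$\mathbb E_{Q\sim p}\big[\phi(Q(s,a))-\phi(Q(s,\pi_p))\big]\le\alpha.$$

**Lemma 3.1.** *If the response has error $\alpha$, then with probability at least $1-\delta$,*
$$\max_{Q\in\mathcal C}\mathcal L_\phi(\bar\pi,Q)\le\alpha+H\sqrt{8\ln(|\mathcal C|/\delta)/\tau}.$$

The lemmas of this section are proved in Appendix B.4.

### 3.1 The Response for Any Number of Actions

The usual analysis of acting greedily on $k$ sampled critics gives a gap of order $H^2\sqrt{\ln A/k}$. A logarithmic utility saves a factor of $\sqrt H$. For $B>0$, let $\phi(u)=B\ln(1+u/B)$. Draw $Q_1,\dots,Q_k$ independently from $p$, and define
$$\omega_t(a|s)\propto\prod_{l=1}^t\big(B+Q_l(s,a)\big),\qquad \pi_p=\frac1{k+1}\sum_{t=0}^k\mathbb E\,\omega_t.\tag{2}$$
If $\mathcal C\subseteq\mathcal Q$, then $\pi_p\in\Pi_k(\mathcal Q)$.

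**Lemma 3.2.** *The response (2) has error $B\ln A/(k+1)$. Moreover, every policy satisfies*
$$\mathcal L(\pi,Q^\pi)\le\mathcal L_\phi(\pi,Q^\pi)+H/(2B).$$

### 3.2 The Response for Two Actions

With two actions, it pays to leave $\Pi_k(\mathcal Q)$. Let $\phi$ be the identity. For a polynomial $h:[-1,1]\to[0,1]$, define
$$\pi_p(1|s)=h\big(\mathbb E_{Q\sim p}[Q(s,1)-Q(s,2)]/H\big).\tag{3}$$

**Lemma 3.3.** *There is an $h$ of degree at most $k$ for which (3) has error $4H/k$. Under $k$-closure, if $\mathcal C\subseteq\operatorname{span}\mathcal Q$, then $Q^{\bar\pi}\in\operatorname{span}\mathcal Q$.*

## 4 Analysis

### 4.1 Many Actions

The next lemma is the main construction. Its proof is in Appendix B.2.

**Lemma 4.1.** *Let $H\ge2$, $k\ge1$ and $A\ge\max\{A_0,k^5,H\}$. There is a $(k,0,\Delta)$-hiding pair with $m=O(kH+H^2\ln A)$ and*
$$\Delta=\frac1{100H}\min\Big\{1,\sqrt{\frac{H\ln A}{20(k+1)}}\Big\}.$$

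Substituting it into Proposition 2.3 gives the lower bound.

**Theorem 4.2.** *Let $\gamma\ge1/2$, $k\ge1$ and $A\ge\max\{A_0,k^5,H\}$. For every $\tau$, there is a union $\mathcal Q$ of $m=O(kH+H^2\ln A)$ line segments, with $\mathcal N(\mathcal Q,\epsilon')\le m\lceil H/\epsilon'\rceil$ for all $\epsilon'>0$, such that the following holds. For every learner with $\tau$ samples, there is a $k$-closed instance with $Q^{\pi^E},Q^*\in\mathcal Q$ on which, with probability at least $2/3$,*
$$V^{\pi^E}-V^{\bar\pi}>c\min\Big\{H,\sqrt{\frac{H^3\ln A}{k}}\Big\}.$$

The number of states grows with $\tau$. This is unavoidable, since tabular behavior cloning is consistent on any fixed finite MDP.

**Theorem 4.3.** *For any $\gamma$, $A$ and $k$, suppose that $k$-closure holds and*
$$\tau\ge\frac{32H^4}{\epsilon^2}\ln\frac{\mathcal N(\mathcal Q,\epsilon/(4H))}{\delta}.$$
*Run Algorithm 1 on a minimal $\epsilon/(4H)$-cover of $\mathcal Q$, with the response (2) and $B=\sqrt{H(k+1)/(2\ln A)}$. With probability at least $1-\delta$,*
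$$V^{\pi^E}-V^{\bar\pi}\le\sqrt{\frac{2H^3\ln A}{k+1}}+\epsilon.$$

*Proof.* The output lies in $\Pi_k(\mathcal Q)$, so $Q^{\bar\pi}\in\mathcal Q$. Replacing $Q^{\bar\pi}$ by its nearest center changes $\mathcal L_\phi$ by at most $\epsilon/(2H)$. By (1) and Lemmas 3.1 and 3.2, the gap is at most
$$H\Big(\frac{B\ln A}{k+1}+\frac H{2B}\Big)+\frac\epsilon2+H^2\sqrt{\frac{8\ln(|\mathcal C|/\delta)}\tau}.$$
Substituting $B$ and $\tau$ gives the claim. □

No gap exceeds $H$, so the two theorems match. To express this in terms of accuracy, put $k^*=H^3\ln A/\epsilon^2$. If $\epsilon\le cH$ and $A\ge\max\{A_0,(k^*)^5\}$, then closure of order $\Theta(k^*)$ is necessary and sufficient.

### 4.2 Two Actions

**Lemma 4.4.** *Let $A=2$, $H\ge2$ and $1\le L\le k+1$, with $L$ an integer. There is a $(k,2^{-L},c/(H\sqrt{kL}))$-hiding pair with $m=O(k^2H^2)$. For $L=k+1$, it also satisfies Definition 2.2 with $\zeta=0$.*

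The proof is in Appendix B.3.

**Remark 4.5.** For fixed $H$, this lemma gives $\Delta$ of order $1/k$ with exact agreement, while Lemma 4.1 gives at least order $1/\sqrt k$. Part (ii) below shows that the two-action rate cannot be improved. Hence Theorem 4.2 needs some condition on $A$.

**Theorem 4.6.** *Let $A=2$, $\gamma\ge1/2$ and $d=\dim\operatorname{span}\mathcal Q$.*

*(i) For every $\tau$, there is a union $\mathcal Q$ of $O(k^2H^2)$ line segments on which every learner with $\tau$ samples has gap greater than $cH/k$.*

*(ii) Under $k$-closure, a learner has gap at most $4H^2/k+\epsilon$ with probability at least $1-\delta$ once*
$$\tau\ge\frac{32H^4}{\epsilon^2}\Big(d\ln\big(1+8H^2/\epsilon\big)+\ln\frac1\delta\Big).$$

*(iii) For every $\tau$ and every integer $1\le L\le k$, there is a class on which every learner with $\tau$ samples has gap greater than $cH/\sqrt{kL}$. It satisfies $d=O(\tau+k^2H^2)$ and*
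$$\mathcal N(\mathcal Q,\epsilon')=O\big(k^2H^2\lceil H/\epsilon'\rceil\big)\quad\text{for all }\epsilon'\ge2^{1-L}.$$

*In (i) and (iii), the gap occurs with probability at least $2/3$ on some $k$-closed instance with $Q^{\pi^E},Q^*\in\mathcal Q$.*

*Proof.* Parts (i) and (iii) follow from Lemma 4.4 and Proposition 2.3.

For (ii), let $\mathcal C$ be a maximal $\epsilon/(4H)$-separated subset of $\operatorname{span}\mathcal Q\cap[0,H]^{\mathcal S\times[2]}$. Comparing volumes gives $|\mathcal C|\le(1+8H^2/\epsilon)^d$. Run Algorithm 1 with the response (3). By Lemma 3.3, $Q^{\bar\pi}$ is within $\epsilon/(4H)$ of $\mathcal C$. Now apply (1) and Lemma 3.1 with $\alpha=4H/k$. □

For fixed $\gamma$, $k=\lceil\epsilon^{-a}\rceil$ and $\epsilon\to0$, there are thus three regimes.

| Closure order | Samples for accuracy $\epsilon$ with two actions |
|---|---|
| $a<1$ | Unbounded, even for a union of $O(k^2)$ segments |
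| $1<a<2$ | Linear in $d$ up to $\mathrm{poly}(1/\epsilon)$ factors, even with polynomial covering numbers down to scale $\exp(-\Omega(\epsilon^{a-2}))$ |
| $a>2$ | $O(\epsilon^{-2}\ln\mathcal N)$ suffice |

## 5 Discussion

**The ILeNA Rate.** Under all-policy realizability, $k$ can be taken as large as we like in Theorem 4.3. This gives the $O(H^4\epsilon^{-2}\ln\mathcal N)$ sample complexity claimed for ILeNA. We do not regard that rate as new, since it follows from combining (1) with the hedging argument of Joshi et al. (2025).

**Number of Rounds.** Appendix D.4 of the ILeNA paper asks whether other dynamics could converge at rate $\tilde O(1/N)$ in $N$ rounds for general classes. Suppose that the critic plays members of $\mathcal Q$, and that the actor applies a common rule at every state to the critic values seen there. The output then lies in $\Pi_N(\mathcal Q)$, and the following corollary applies.

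**Corollary 5.1.** *For learners whose output lies in $\Pi_k(\mathcal Q)$, Theorem 4.2 holds even on instances where $Q^\pi\in\mathcal Q$ for every policy.*

Such dynamics cannot have error $\mathrm{poly}(H,\ln A,\ln\mathcal N,\ln N)/N$. The corollary is proved in Appendix B.1. It does not apply to actors that see mixtures of critics.

**Future Work.** We have not determined the floor for $2<A<\max\{A_0,k^5,H\}$, or its dependence on $H$ when $A=2$. We do not claim that the sample size in Theorem 4.3 is optimal. Our hard experts are generally suboptimal, and a promise of optimality may lower the floor. For trajectory data, Remark B.1 gives a lower bound that is weaker by at most a factor of $\sqrt H$.

## A Related Work

The closest lower bound is that of Viano et al. (2026). In episodic MDPs with only $Q^{\pi^E}\in\mathcal Q$, they show that offline learners must pay for the number of states or the complexity of the expert class. They identify closure as the additional structure that lets SPOIL (Moulin et al., 2025) avoid this cost. Theorem 4.2 shows that the obstruction survives closure of every finite order and determines its size when there are many actions.

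SPOIL assumes closure for softmax policies formed from $k$ critics, with $k$ of order $H^4\ln A/\epsilon^2$ in our normalization. These policies belong to $\Pi_k(\mathcal Q)$, so our lower bound also applies under that assumption. With many actions, the factor $\ln A/\epsilon^2$ in the assumption is therefore necessary for every learner. Our upper bound uses fewer critics per policy, but needs closure for a richer family of rules and their mixtures.

| Work | Values contained in $\mathcal Q$ | Result |
|---|---|---|
| Viano et al. (2026) | Expert | Offline cost grows with the state space or expert class |
| Moulin et al. (2025) | Softmax policies of $k$ critics | Floor $O(H^2\sqrt{\ln A/k})$ |
| This work, many actions | $\Pi_k(\mathcal Q)$, expert, optimal | Floor $\Theta(\min\{H,\sqrt{H^3\ln A/k}\})$ |
| This work, $A=2$, fixed $\gamma$ | $\Pi_k(\mathcal Q)$, expert, optimal | Floor $\Theta(1/k)$ |

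Our lower bounds use several established ideas. Unseen states drive the imitation lower bounds of Rajaraman et al. (2020). The duality between indistinguishability and low-degree approximation is developed by Bogdanov et al. (2016). Averaging a polynomial and applying Markov's derivative inequality follows Nisan & Szegedy (1994). Planted biased columns are standard in lower bounds for expert advice; see Srinivas et al. (2022). Lemma 4.4 uses the moment matching of Lepski et al. (1999) and Cai & Low (2011). Corollary 5.1 is related to lower bounds on the number of hypotheses in boosting (Freund, 1995).

The additional difficulty in Lemma 4.1 is that a single row has $A$ entries, so averaging gives a polynomial of degree up to $A$ rather than $k+1$. We show that on a suitable short interval it is close to a polynomial of degree $O(k\ln A)$.

For the upper bounds, hedging over rewards goes back to Syed & Schapire (2007). The response (2) is a progressive mixture rule; see Juditsky et al. (2008). The telescoping in Lemma 3.2 plays the role of the total-variance argument of Azar et al. (2013).

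## B Omitted Proofs and Lemmas

We use the following consequence of Hoeffding (1963). Suppose each of $Y_1,\dots,Y_A$ is the average of $\ell$ draws, with or without replacement, from a population in $[0,1]$. Each centered $Y_a$ is sub-Gaussian with variance proxy $1/(4\ell)$. Whatever the dependence between them,
$$\min_a\mathbb EY_a-\sqrt{\frac{\ln A}{2\ell}}\le\mathbb E\min_aY_a\le\min_a\mathbb EY_a.\tag{4}$$

### B.1 Proof of the Core Proposition

**The MDPs.** Let $n=\max\{64,2\tau\}$. The states are *doors* $i\in[n]$, pairs $(x,b)$ of a table and a sign, and an absorbing state $\bot$. The reward is 0 at $\bot$ and 1 elsewhere. The initial state is a uniform door. The instance indexed by $(j,\sigma)\in[m]\times[A]^n$ has these transitions:

- At door $i$, action $a$ leads to $(x,b)$ with $x\sim\nu_b$. Here $b=+$ if $a=\sigma_i$, and $b=-$ otherwise.
- At $(x,b)$, action $a$ leads to $\bot$ if $x_{ja}=1$, and to a uniform door otherwise.

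For a policy $\pi$, define
$$q=\frac1n\sum_i\big(1-\pi(\sigma_i|i)\big),\qquad v_b^j=\mathbb E_{x\sim\nu_b}\sum_a\pi(a|x,b)x_{ja},$$
and let $v^j=(1-q)v_+^j+qv_-^j$. The value $w=V^\pi$ solves $w=1+\gamma+\gamma^2(1-v^j)w$. Hence
$$V^\pi=\frac1{1/H+\kappa v^j},\qquad\kappa=\frac{\gamma^2}{1+\gamma}\in\Big[\frac16,\frac12\Big].\tag{5}$$
The action values are
$$Q^\pi((x,b),a)=1+\gamma(1-x_{ja})w,\qquad Q^\pi(i,a)=w+\gamma^2w\,(v^j-v_b^j),\tag{6}$$
where, in the second formula, $b$ is the sign reached from $(i,a)$.

**The class.** For $j\in[m]$ and $w\in[0,H]$, let $Q_{j,w}$ equal $w$ at the doors, $1+\gamma(1-x_{ja})w$ at $((x,b),a)$, and 0 at $\bot$. Let $\mathcal Q$ consist of the $[0,H]$-valued functions that agree with some $Q_{j,w}$ off the doors and are within $\zeta$ of it on the doors.

We have $\|Q_{j,w}-Q_{j,w'}\|_\infty=|w-w'|$, so a grid in $w$ gives the covering bound. The map $w\mapsto Q_{j,w}$ is affine and $Q_{j,0}$ does not depend on $j$, so these segments span at most $m+1$ dimensions. Changes on the doors add at most $nA$ dimensions. This proves (b).

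**Closure.** By (6), $Q^\pi\in\mathcal Q$ whenever
$$|v_+^j-v_-^j|\le\zeta/H.\tag{7}$$
At $(x,b)$, each critic depends on one row of $x$ and ignores $b$. For a $k$-critic policy, $v_+^j$ and $v_-^j$ are therefore expectations of the same $[0,1]$-valued function of at most $k+1$ rows. Thus (7) holds. It extends to mixtures because $v_b^j$ is linear in $\pi$.

An optimal policy has $v_b^j=\mathbb E_{\nu_b}\min_ax_{ja}$, so it also satisfies (7).

**The expert.** The expert plays $\sigma_i$ at door $i$ and action 1 at $\bot$. At $(x,+)$ it plays the first column $a^*(x)$ of smallest mean. This choice is invariant under row permutations, so $v_+^j=f_+$ for every $j$.

The expert never reaches $(x,-)$. There, let it play the conditional law under $\nu_+$ of $a^*$ given row $j$, with an arbitrary choice on rows of probability zero. By the tower rule, $v_+^j$ and $v_-^j$ are expectations of the same function of row $j$. So (7) holds for the expert, which completes (a).

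**The learner's error at the doors.** Draw $j$ and $\sigma$ independently and uniformly. The measure $\mu_E$ is a mixture of three laws:

- $(i,\sigma_i)$ with $i$ uniform;
- $((x,+),a^*(x))$ with $x\sim\nu_+$;
- the point mass at $(\bot,1)$.

The weights depend only on $\gamma$ and $f_+$. Consequently, $j$ is independent of $(\sigma,\bar\pi)$. Given the data and the learner's randomness, the labels $\sigma_i$ of the $n'\ge n/2\ge32$ unseen doors are independent and uniform.

For these doors, the terms $1-\bar\pi(\sigma_i|i)$ are independent, lie in $[0,1]$ and have mean at least $1/2$. By Hoeffding's inequality, their sum is at least $n'/4$ with probability at least $1-e^{-4}$. On this event, $q\ge1/8$.

**The learner's error at the tables.** Fix $(\sigma,\bar\pi)$ with $q\ge1/8$, and let
$$J=\{j:\ v^j\le f_++\Delta/16\}.$$
Suppose that $|J|\ge m/4$. By permutation invariance, the rows indexed by $J$ are distributed as a sample without replacement from the table. Hence (4) gives
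$$\frac1{|J|}\sum_{j\in J}v_b^j\ \ge\ \mathbb E_{\nu_b}\min_a\frac1{|J|}\sum_{j\in J}x_{ja}\ \ge\ f_b-\sqrt{\frac{2\ln A}m}\ >\ f_b-\frac\Delta{16}.$$
The average of $v^j$ over $J$ then exceeds $f_++\Delta/8-\Delta/16$, contradicting the definition of $J$. So $|J|<m/4$.

With probability at least $\frac34(1-e^{-4})>\frac23$, we therefore have $v^j>f_++\Delta/16$. Some fixed instance attains at least this probability. The function in (5) is decreasing, and on $[0,1/H]$ its slope has magnitude at least
$$\frac{1/6}{(3/(2H))^2}=\frac{2H^2}{27}.$$
Since $f_++\Delta\le1/H$, the gap exceeds $H^2\Delta/216$. This proves (c). □

**Proof of Corollary 5.1.** Use the pair of Lemma 4.1, but let every door action lead to $\nu_+$. Then $Q^\pi=Q_{j,V^\pi}\in\mathcal Q$ for every policy. An output in $\Pi_k(\mathcal Q)$ has $v_+^j=v_-^j$, so the argument for the tables applies with $q=1$. □

**Remark B.1.** For trajectory data, replace death by the loss of one reward. That is, let $((x,b),a)$ pay $1-x_{ja}$ and always lead to a uniform door. Then $V^\pi=H-\gamma v^j/(1-\gamma^2)$, and the table values of $Q_{j,w}$ become $1-x_{ja}+\gamma w$. Expert trajectories now have a law independent of $j$, and $\tau$ observed steps reveal at most $\tau$ door labels. With the pair that Lemma 4.1 gives for $H=2$, the same proof yields a gap of $cH\min\{1,\sqrt{\ln A/k}\}$.

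### B.2 Proof of Lemma 4.1

Set
$$K=k+1,\quad\theta=\frac1H,\quad\beta=\min\Big\{1,\sqrt{\frac{\ln A}{20K\theta}}\Big\},\quad u=\beta\theta,\quad m=\Big\lceil\frac{10^7\ln A}{u^2}\Big\rceil.$$
Then $\Delta=u/100$, $m=O(kH+H^2\ln A)$, and condition 3 of Definition 2.2 holds.

Let $\mathcal J$ be the linear span of the functions of a table that depend on at most $K$ rows. We first prove that no $G\in\mathcal J$ satisfies
$$|G(x)-F(x)|\le\frac\beta{100}\big(\theta+F(x)\big)\quad\text{for all }x.\tag{8}$$
Suppose that one does. In particular, $\|G\|_\infty\le2$.

**Step 1: A decomposition whose size does not depend on the row alphabet.** Let $x^U$ be $x$ with the rows outside $U$ set to zero. For $T\subseteq[m]$, define
$$G_T(x)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}G(x^U).$$
Möbius inversion gives $G=\sum_TG_T$. Each $G_T$ depends only on the rows in $T$, and $\|G_T\|_\infty\le2^{|T|+1}$.

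If $|T|>K$, each function of $K$ rows ignores some row of $T$, so its terms in the alternating sum cancel in pairs. Thus $G_T=0$ for such $T$, and
$$\sum_T\|G_T\|_\infty\le W:=2(2m+1)^K.\tag{9}$$

**Step 2: Planting safe columns.** Under the distribution $P_t$, each column is independently *safe* with probability $t$. Given these choices, the entries are independent Bernoulli variables, with mean $\theta-u$ in safe columns and $\theta$ in the others. Put
$$g(t)=\mathbb E_{P_t}G,\qquad M(t)=\theta-u\big(1-(1-t)^A\big).$$
Applying (4) conditionally on the set of safe columns gives
$$M(t)-u/1000\le\mathbb E_{P_t}F\le M(t)\le\theta.$$
Together with (8), this yields
$$|g(t)-M(t)|\le\frac u{1000}+\frac u{50}\le\frac u{40}.\tag{10}$$

**Step 3: Bounding the coefficients of $g$.** Fix $T$ with $|T|\le K$. On the rows in $T$, the likelihood ratio of $P_t$ to $P_0$ is $\prod_{a=1}^A(1+tZ_a)$. Here $1+Z_a$ is the likelihood ratio of a safe column to an ordinary one, evaluated on column $a$. Under $P_0$, the $Z_a$ are independent and centered. Since $\theta\le1/2$,
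$$\mathbb EZ_a^2=\Big(1+\frac{u^2}{\theta(1-\theta)}\Big)^{|T|}-1\le e^{2\theta\beta^2K}\le A^{1/10}.$$
Products of the $Z_a$ over distinct sets of columns are orthogonal. By Cauchy–Schwarz, the coefficient of $t^\ell$ in $\mathbb E_{P_t}G_T$ has magnitude at most
$$\|G_T\|_\infty\sqrt{\tbinom A\ell A^{\ell/10}}\le\|G_T\|_\infty A^{11\ell/20}.$$
By (9), the coefficient of $t^\ell$ in $g$ has magnitude at most $WA^{11\ell/20}$.

Let
$$R=\tfrac12A^{-11/20},\qquad D=\lceil\log_2(40W/u)\rceil,$$
and let $g_D$ be $g$ truncated after degree $D$. On $[0,R]$, the truncation error is at most $W2^{-D}\le u/40$. With (10), we obtain
$$|g_D(t)-M(t)|\le u/20\quad\text{on }[0,R].\tag{11}$$

**Step 4: The truncated polynomial changes too quickly.** For $A\ge A_0$, we have $1/A\le R$. By (11),
$$g_D(0)-g_D(1/A)\ge u(1-e^{-1})-u/10\ge u/2,$$
and $|g_D-(\theta-u/2)|\le u$ on $[0,R]$.

Markov's inequality for polynomials states that a polynomial of degree at most $D$, bounded in magnitude by $u$ on an interval of length $R$, has derivative of magnitude at most $2D^2u/R$ there. Therefore
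$$\frac u2\le\frac{2D^2u}{AR},\qquad\text{that is,}\qquad A^{9/20}\le8D^2.$$
Since $k^5\le A$ and $H\le A$, we have $1/u=O(A)$ and $m=O(A^3)$. Hence $D=O(k\ln A)$ and $D^2=O(A^{2/5}\ln^2A)$. This is a contradiction when $A_0$ is large enough. So (8) is impossible.

**Step 5: Duality.** Equip the functions on tables with the norm
$$\|G\|=\max_x\frac{|G(x)|}{\theta+F(x)}.$$
The space is finite-dimensional, and we have shown that the distance from $F$ to $\mathcal J$ exceeds $\beta/100$. By Hahn–Banach, there is a signed measure $\Lambda$ that annihilates $\mathcal J$ and satisfies
$$\sum_x\Lambda(x)F(x)>\frac\beta{100}\sum_x|\Lambda(x)|\big(\theta+F(x)\big).$$
Constants belong to $\mathcal J$, so the positive and negative parts of $\Lambda$ have equal mass. Normalize them to distributions $\nu'_-$ and $\nu'_+$, respectively. These agree on every $K$ rows. With $f'_\pm=\mathbb E_{\nu'_\pm}F$ and $z=2\theta+f'_++f'_-$, the last display becomes
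$$f'_--f'_+>\beta z/100.$$
Randomly permuting the rows preserves both properties, so we may assume permutation invariance.

Finally, let $\nu_\pm$ draw from $\nu'_\pm$ with probability $\theta/z$ and return the zero table otherwise. The marginals on $K$ rows still agree. Moreover, $f_-=\theta f'_-/z\le\theta$ and $f_--f_+>\beta\theta/100=\Delta$. □

### B.3 Proof of Lemma 4.4

By Bernstein (1914), there is a constant $c_0>0$ such that every polynomial of degree at most $L$ has uniform distance at least $c_0/L$ from $|t|$ on $[-1,1]$. By duality (see Cai & Low, 2011), there are distributions $\Lambda_\pm$ on $[-1,1]$ with the same first $L$ moments and
$$\mathbb E_{\Lambda_+}|t|-\mathbb E_{\Lambda_-}|t|\ge2c_0/L.$$
Set
$$K=k+1,\quad\beta=\sqrt{\frac L{4eK}},\quad\Delta=\frac{c_0\beta}{2LH},\quad m=\max\{K,\lceil600/\Delta^2\rceil\}.$$
Then $\Delta\ge c/(H\sqrt{kL})$ and $m=O(k^2H^2)$. Increasing $m$ by a constant factor makes condition 3 hold for this smaller value as well.

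To sample from $\nu'_\pm$, draw $t\sim\Lambda_\pm$ and then independent signs $y_1,\dots,y_m$ of mean $\beta t$. Let row $j$ be $((1+y_j)/2,(1-y_j)/2)$. With $\bar y$ the average sign, we have $F=(1-|\bar y|)/2$ and
$$\beta|t|\le\mathbb E\big[|\bar y|\ \big|\ t\big]\le\beta|t|+m^{-1/2}.$$
It follows that
$$\mathbb E_{\nu'_-}F-\mathbb E_{\nu'_+}F\ge\frac{c_0\beta}L-\frac1{2\sqrt m}\ge H\Delta.$$

Relative to uniform signs, any $K$ of the signs have density $\sum_{\ell=0}^K\beta^\ell\,\mathbb E_{\Lambda_\pm}[t^\ell]\,e_\ell(y)$, where $e_\ell$ is the elementary symmetric polynomial. Its $L_2$ norm is $\binom K\ell^{1/2}$. The terms with $\ell\le L$ agree, so the total variation distance is at most
$$\sum_{\ell=L+1}^K\beta^\ell\binom K\ell^{1/2}\le\sum_{\ell=L+1}^K\Big(\frac{e\beta^2K}\ell\Big)^{\ell/2}\le2^{-L}.$$
For $L=K$, the sum is empty. Let $\nu_\pm$ draw from $\nu'_\pm$ with probability $1/H$ and return the zero table otherwise. This is the required pair. □

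### B.4 Lemmas for the Upper Bounds

**Proof of Lemma 3.1.** The gains lie in $[-H,H]$, and $\mathbb E_{Q\sim p_i}g_i(Q)\le\alpha$. The deterministic regret bound for exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) gives
$$\sum_ig_i(Q)\le\tau\alpha+H\sqrt{2\tau\ln|\mathcal C|}\quad\text{for all }Q\in\mathcal C.$$
The distribution $p_i$ depends only on earlier samples, so $g_i(Q)$ has conditional mean $\mathcal L_\phi(\pi_{p_i},Q)$. By Azuma–Hoeffding and a union bound, with probability at least $1-\delta$,
$$\sum_i\mathcal L_\phi(\pi_{p_i},Q)\le\sum_ig_i(Q)+H\sqrt{2\tau\ln(|\mathcal C|/\delta)}\quad\text{for all }Q\in\mathcal C.$$
Since $\phi$ is concave, $\mathcal L_\phi(\cdot,Q)$ is convex. Dividing by $\tau$ finishes the proof. □

**Proof of Lemma 3.2.** Draw one more independent critic $Q_{k+1}\sim p$. The normalizing constants in (2) telescope, so for every action $a$,
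$$\prod_{t=0}^k\big(B+Q_{t+1}(s,\omega_t)\big)=\frac1A\sum_{a'}\prod_{t=1}^{k+1}\big(B+Q_t(s,a')\big)\ge\frac1A\prod_{t=1}^{k+1}\big(B+Q_t(s,a)\big).$$
Take logarithms and expectations. The critic $Q_{t+1}$ is independent of $\omega_t$, so Jensen's inequality gives
$$\mathbb E_{Q\sim p}\ln\big(B+Q(s,\pi_p)\big)\ge\mathbb E_{Q\sim p}\ln\big(B+Q(s,a)\big)-\frac{\ln A}{k+1}.$$
Multiplying by $B$ proves the first claim.

For the second, let $\chi(u)=u-\phi(u)$. This function is convex and satisfies $0\le\chi(u)\le u^2/(2B)$ for $u\ge0$. The Bellman equation writes $Q^\pi(s,a)$ as the convex combination $(1-\gamma)Hr(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V^\pi(s')$. Hence
$$\chi(Q^\pi(s,a))\le\frac H{2B}+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\chi(V^\pi(s')).$$
The flow conditions for $\mu_E$ give
$$\gamma\,\mathbb E_{\mu_E}\mathbb E_{s'}\chi(V^\pi(s'))=\mathbb E_{\mu_E}\chi(V^\pi(s))-(1-\gamma)\mathbb E_{\rho_0}\chi(V^\pi(s)).$$
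Since $\chi\ge0$, we conclude that $\mathcal L_\chi(\pi,Q^\pi)\le H/(2B)$. The claim follows from $\mathcal L=\mathcal L_\phi+\mathcal L_\chi$. □

**Proof of Lemma 3.3.** *The polynomial.* In this part, $\pi$ denotes the circle constant. Let $U$ have the Fejér density on $[-\pi,\pi]$,
$$\frac{\sin^2((k+1)u/2)}{2\pi(k+1)\sin^2(u/2)}\le\frac\pi{2(k+1)u^2}.$$
The function $\vartheta\mapsto\Pr[\sin(\vartheta-U)>0]$ is the $k$-th Fejér mean of a square wave. It equals $1/2$ plus a combination of the functions $\sin\ell\vartheta$ with odd $\ell\le k$. It is therefore $h(\sin\vartheta)$ for a polynomial $h:[-1,1]\to[0,1]$ of degree at most $k$.

Let $z=\sin\vartheta$ with $0<|\vartheta|\le\pi/2$. If $|U|<|\vartheta|$, then $\sin(\vartheta-U)$ has the sign of $z$. Thus
$$|z|\,\big|h(z)-\mathbf 1\{z>0\}\big|\le|\vartheta|\Pr\big[|U|\ge|\vartheta|\big]\le\frac\pi{k+1}\le\frac4k.$$
The bound is trivial at $z=0$. When $z$ is the argument of $h$ in (3), $H$ times the left side is the loss of $\pi_p$ against the better action. This proves the error bound.

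*The span.* Each member of $\mathcal C$ is a finite linear combination of members of $\mathcal Q$. Expanding $h$ gives
$$\bar\pi(1|s)=\frac12+\sum_{l=1}^MG_l(s),$$
where each $G_l$ is a constant times a product of at most $k$ differences $Q(s,1)-Q(s,2)$ with $Q\in\mathcal Q$.

For $t\in[0,1]$, let $\pi_t$ mix $\bar\pi$, with weight $t$, and the uniform policy. Then
$$\pi_t(1|s)=\frac1M\sum_{l=1}^M\Big(\frac12+tMG_l(s)\Big).$$
For all sufficiently small $t$, each term lies in $[0,1]$ and defines a $k$-critic policy. For these $t$, closure gives $Q^{\pi_t}\in\mathcal Q$.

The vector $Q^{\pi_t}=(I-\gamma P^{\pi_t})^{-1}r$ is a rational function of $t$ with no pole in $[0,1]$. A linear functional that vanishes on $\mathcal Q$ vanishes on $Q^{\pi_t}$ for all small $t$, and hence also at $t=1$. Therefore $Q^{\bar\pi}\in\operatorname{span}\mathcal Q$. □
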